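\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof of Learning Ising Models from Dynamics:\\ Decoupling a Single Site}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitonde and Mossel [STOC'24] proved that node-wise logistic regression recovers the interactions of a bounded-width Ising model from one trajectory of Glauber, block, or round-robin dynamics, with no assumption on mixing. Their proof uses the theory of sequential Rademacher complexity, together with a posterior calculation on partially revealed paths of the chain.

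We give a short, self-contained proof of the full theorem that needs neither. It has two steps:
\begin{enumerate}
\item First-order optimality bounds the regression error in terms of the gradient and Hessian of the loss at the true parameter. The scalar Azuma--Hoeffding inequality controls both.
\item Each transition matrix dominates, entry by entry, a multiple of the transition matrix of the model in which one site has been decoupled. In that model the site is a fair coin, so the required bound on the Hessian is immediate.
\end{enumerate}
The proof also removes the $\mathsf{poly}(\log\log n)$ factor from the sample complexity, answering a question of Gaitonde and Mossel. As a byproduct, the same two steps recover their results on the Sherrington--Kirkpatrick model.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of an Ising model from a single trajectory of a local Markov chain. For a symmetric matrix $A\in\R^{n\times n}$ with zero diagonal and a vector $\bm h\in\R^n$, the Ising model is the probability measure
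\[
\mu_{A,\bm h}(x)\propto \exp\Big(\tfrac12 x^TAx+\bm h^Tx\Big),\qquad x\in\{-1,1\}^n .
\]
It has \emph{width} at most $\lambda$ if $\sum_k|A_{ik}|+|h_i|\le\lambda$ for every site $i$.

Learning from independent samples is well understood. Following Bresler's algorithm for bounded-degree graphs \cite{Bre15}, Klivans and Meka \cite{KM17} showed that roughly $\lambda^2e^{O(\lambda)}\log(n)/\varepsilon^4$ samples suffice to estimate all entries of $A$ within $\varepsilon$. Wu, Sanghavi, and Dimakis \cite{WSD19} obtained such a bound for $\ell_1$-constrained logistic regression. Exponential growth in $\lambda$ and logarithmic growth in $n$ are both unavoidable \cite{SW12}.

A trajectory is a more difficult source of data. Consecutive configurations may differ in at most one spin, and the chain may stay far from equilibrium for as long as it is observed. Bresler, Gamarnik, and Shah \cite{BGS18} initiated the study of this setting, treating graph recovery for bounded-degree models under Glauber dynamics. Gaitonde and Mossel \cite{GM24} then proved that logistic regression recovers the interactions of every bounded-width model under a broad class of block dynamics. The number of updates they need per site nearly matches the number of samples in the independent case.

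Their proof has two substantial parts. One is a uniform martingale law of large numbers for the logistic loss, derived from the work of Rakhlin, Sridharan, and Tewari \cite{RST15,RS17}. The other shows that a spin stays unpredictable after conditioning on the rest of a typical path. Since the algorithm is so simple, one may ask:

\begin{question}
Can learning from dynamics be proved with scalar concentration and a calculation about a single update?
\end{question}

\subsection{Our Results}

We show that it can, by giving such a proof of the main theorem of \cite{GM24} (Theorems 1.1 and 5.1 there).\footnote{Numbered references to \cite{GM24} are to the arXiv version of November 2023.}

\begin{thm}[Theorem \ref{thm:main}, informal]
\label{thm:intro}
Let $\mu_{A,\bm h}$ have width at most $\lambda$. Run any symmetric block dynamics or round-robin dynamics from any initial configuration until every site has been updated at least
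\[
O\left(\frac{\lambda^2\exp(O(\lambda))\log(n/\delta)}{\varepsilon^4}\right)
\]
times. Then, with probability at least $1-\delta$, node-wise logistic regression estimates every entry of $A$ within $\varepsilon$.
\end{thm}

The estimator is that of \cite{GM24}, and the formal statement covers every schedule that meets their general sufficient condition. The bound is slightly stronger than theirs, which has $\tilde O$ in place of $O$. The extra factor came from the contraction principle for sequential Rademacher complexity, and Question 3 of \cite{GM24} asks whether it can be removed.

The method also gives a brief proof of their results for spin glasses (Theorems 1.2 and 1.4 there). This is not needed for Theorem \ref{thm:intro}.

\begin{thm}[Theorem \ref{thm:sk}, informal]
At any fixed temperature, with or without a Gaussian external field, logistic regression learns a typical Sherrington--Kirkpatrick model to total variation distance $\alpha$ from $n^{6+o(1)}/\alpha^2$ independent samples.
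\end{thm}

Polynomial sample complexity at every fixed temperature was first proved by Chandrasekaran and Klivans \cite{CK25}, whose cavity estimate we adapt. We do not revisit the remaining results of \cite{GM24}, on covariance bounds, the M-regime, and adversarial updates.

\subsection{Other Related Work}

Analyzing a convex estimator through entrywise concentration of its gradient and Hessian is a standard method in high-dimensional statistics; see Ravikumar, Wainwright, and Lafferty \cite{RWL10} for Ising models. Our regression step is closest to the analysis of $\ell_1$-constrained interaction screening from independent samples by Vuffray, Misra, and Lokhov \cite{VML20}. Hall, Raskutti, and Willett \cite{HRW16} use martingale bounds on the gradient, with a condition on conditional second moments, for sparse autoregressive models. We claim no novelty for this method, only the observation that it suffices here.

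Comparing a spin system with one in which a site is removed is the idea behind the cavity method \cite{MPV87}, and \cite{CK25} apply it to the Gibbs measure to obtain learning guarantees. Our main step applies it to the transition matrices instead. From \cite{GM24} we keep the division of the trajectory into rounds, the condition on the schedule, and the use of Markov's inequality to verify that condition.

Later work of Gaitonde, Moitra, and Mossel treats higher-order fields \cite{GMM25a} and trajectories in which only changes of spin are observed \cite{GMM25b}. These papers prove anticoncentration estimates for single-site chains on bounded-degree graphs, whereas Theorem \ref{thm:intro} allows unbounded degrees and large blocks. Gaussian graphical models have recently been learned from trajectories as well \cite{SWMM26,TD26}. We know of no proof of Theorem \ref{thm:intro}, even up to logarithmic factors, other than the original one.

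\medskip
\noindent\textbf{Organization.} Section \ref{sec:overview} compares the two proofs, and Section \ref{sec:prelims} sets up notation and proves two elementary inequalities. Section \ref{sec:general} contains the regression step. Section \ref{sec:dynamics} contains the decoupling step and completes the proof of the main theorem. Section \ref{sec:sk} treats spin glasses.

\section{Technical Overview}
\label{sec:overview}

Fix a site $i$. Each update of $i$ gives a regression sample: the label $Y_r$ is the new spin at $i$, and the feature vector $U_r$ lists the other spins. Let $v$ be the difference between the estimated and true coefficients. We show first that $\langle v,U_r\rangle$ is small in mean square, and then that this forces each interaction error $v_j$ to be small.

\medskip
\noindent\textbf{Logistic Regression without Uniform Convergence.} The proofs in \cite{WSD19,GM24} compare the empirical and population losses at every point of an $\ell_1$ ball. For dependent samples, \cite{GM24} do this with a reduction to dyadic martingales, a tail bound for their suprema, and a sequential contraction principle. We use the first-order optimality condition instead. It bounds a quadratic form in $v$ by a linear form in $v$, and the coefficients of both forms involve only the true parameter. It is therefore enough to control $n^2+n$ scalar averages.

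\medskip
\noindent\textbf{Decoupling a Site.} It remains to prove $\E[\langle v,U_r\rangle^2\mid\text{past}]\ge e^{-O(\lambda)}v_j^2$ for every fixed $v$. Spin $j$ is random when it is resampled, but it influences later updates, so the other spins may reveal its value. To handle this, \cite{GM24} hide the last update of $j$, condition on the remainder of the path, and bound the posterior odds of the hidden spin. This requires a lemma on ratios of conditional marginals and separate cases for the final block.

We never condition on later spins. Set to zero all parameters that involve $j$. In the resulting model, once $j$ has been updated it is a fair sign independent of all other spins, so $\E\langle v,U_r\rangle^2\ge v_j^2$. Restoring the parameters multiplies each transition probability for a block $S$ by at least $e^{-2\lambda}$, and by at least $\exp(-2\sum_{k\in S}|A_{jk}|)$ when $j\notin S$. Entrywise inequalities between nonnegative matrices can be multiplied, and a square is nonnegative. The lower bound therefore passes to the true chain. Between two updates of $i$, each site is updated once on average, so the total loss is typically $e^{-O(\lambda)}$.

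\section{Preliminaries and Notation}
\label{sec:prelims}

Throughout, $n\ge2$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. We write $x_{-S}$ for the coordinates of $x$ outside $S$. Our only concentration tool is the Azuma--Hoeffding inequality, in a form that allows a random number of samples.

\begin{fact}
\label{fact:azuma}
Let $V_1,V_2,\ldots\in[-2,2]$ be adapted to a filtration $(\F_r)_{r\ge0}$, and put $D_m=\sum_{r\le m}(V_r-\E[V_r\mid\F_{r-1}])$. For all $\eta,M>0$,
\[
\Pr\big(|D_m|>\eta m\text{ for some }m\ge M\big)\le 2e^{-M\eta^2/8}.
\]
\end{fact}
\begin{proof}
Hoeffding's lemma gives $\E[e^{t(D_r-D_{r-1})}\mid\F_{r-1}]\le e^{2t^2}$. Hence the two processes $\exp(\pm\eta D_m/4-\eta^2m/8)$ are nonnegative supermartingales starting at $1$. On the event in question one of them exceeds $e^{M\eta^2/8}$, and a nonnegative supermartingale starting at $1$ ever exceeds $a$ with probability at most $1/a$.
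\end{proof}

We also need a bound on the slope of $\tanh$, of the kind used in self-concordant analyses of the logistic loss \cite{Bac10}.

\begin{fact}
\label{fact:tanh}
For all $a,u\in\R$, we have $\sech^2(a)\,u^2\le(1+2|u|)\,(\tanh(a+u)-\tanh a)\,u$.
\end{fact}
\begin{proof}
For $u\ne0$, the addition formula for $\tanh$ gives equality with $u\coth u+u\tanh a$ in place of $1+2|u|$. Now use $u\coth u=|u|+2|u|/(e^{2|u|}-1)\le|u|+1$ and $u\tanh a\le|u|$.
\end{proof}

\subsection{Ising Models}

Write $\mu=\mu_{A,\bm h}$. Let $\theta_i\in\R^n$ be the $i$th row of $A$ with its diagonal entry replaced by $h_i$, and let $x^{(i)}$ be $x$ with its $i$th coordinate replaced by $1$. The \textbf{local field} at $i$ is $\phi_i(x)=\langle\theta_i,x^{(i)}\rangle$. From the definition of $\mu$,
\begin{equation}
\label{eq:local}
\E_\mu[X_i\mid X_{-i}]=\tanh\phi_i(X).
\end{equation}
Width at most $\lambda$ means that $\|\theta_i\|_1\le\lambda$ for all $i$, and it implies $|\phi_i|\le\lambda$.

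\subsection{Dynamics in Ising Models}

For a block $S\subseteq[n]$, let $P_S(x,y)=\mu(X=y\mid X_{-S}=x_{-S})$ be the transition matrix that resamples the spins in $S$.

\begin{defn}
A \textbf{sequential block dynamics} consists of an arbitrary initial configuration $X_0$ and a possibly random \textbf{schedule} $S_1,S_2,\ldots\subseteq[n]$, independent of $X_0$. Given the schedule, $(X_t)$ is the Markov chain whose $t$th step has transition matrix $P_{S_t}$. The learner sees both the blocks and the configurations.
\end{defn}

Equivalently, as in \cite{GM24}, the choice of a block may depend on earlier blocks but not on spins. In \textbf{symmetric block dynamics}, the blocks are i.i.d.\ nonempty sets with a permutation-invariant law. Examples are Glauber dynamics ($|S_t|=1$) and independent sampling ($S_t=[n]$). In \textbf{round-robin dynamics}, single sites are updated in a fixed cyclic order.

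We assume that every site is almost surely updated infinitely often, as holds in these examples. Given a site $i$, let $\tau_1<\tau_2<\cdots$ be the times $t$ with $i\in S_t$, and let $\tau_0=0$. Let $\F_r$ be generated by the blocks and configurations up to time $\tau_r$. The $r$th \textbf{round} for $i$ is the list of blocks $S_t$ with $\tau_{r-1}<t\le\tau_r$. The \textbf{load} on a site $j$ of a list of blocks $B_1,\ldots,B_L$ is
\[
W_j=\sum_{t=1}^L\sum_{k\in B_t}|A_{jk}|.
\]
The following is the condition on schedules in \cite[Proposition 5.7]{GM24}.

\begin{defn}
For a model of width at most $\lambda$, a schedule is \textbf{$(p,C)$-balanced} if the following holds for all sites $i\ne j$ and all $r\ge2$. Given $\F_{r-1}$, with probability at least $p$, the $r$th round for $i$ updates $j$ and has load $W_j\le C\lambda$.
\end{defn}

\subsection{Learning Ising Models}

The samples for site $i$ are $U_r=X_{\tau_r}^{(i)}$ and $Y_r=X_{\tau_r,i}$. A block containing $i$ can be resampled by drawing spin $i$ last, so \eqref{eq:local} gives
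\begin{equation}
\label{eq:label}
\E[Y_r\mid\F_{r-1},U_r]=\tanh\langle\theta_i,U_r\rangle.
\end{equation}
Given $m$ samples and a compact convex set $\mathcal C\subseteq\R^n$, \textbf{logistic regression} returns any minimizer over $w\in\mathcal C$ of
\[
\mathcal L_m(w)=\frac1m\sum_{r=1}^m\log\big(1+e^{-2Y_r\langle w,U_r\rangle}\big)
=\frac1m\sum_{r=1}^m\Big(\log\big(2\cosh\langle w,U_r\rangle\big)-Y_r\langle w,U_r\rangle\Big).
\]
\textbf{Node-wise logistic regression} computes such a minimizer $\widehat\theta_i$ for each site $i$ from the observed samples for that site. It outputs $\widehat h_i=\widehat\theta_{i,i}$, $\widehat A_{ii}=0$, and $\widehat A_{ij}=(\widehat\theta_{i,j}+\widehat\theta_{j,i})/2$ for $i\neq j$.

\section{Logistic Regression from General Samples}
\label{sec:general}

This section reduces parameter recovery to a lower bound on the conditional expectation of the Hessian at the true parameter. Nothing in it is specific to Ising models.

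\begin{thm}
\label{thm:regression}
Let $(U_r,Y_r)\in\{-1,1\}^n\times\{-1,1\}$, $r\ge1$, be adapted to $(\F_r)_{r\ge0}$. Let $\theta$ lie in a compact convex set $\mathcal C$, let $q:\R^n\to[0,\infty)$, and put $a_r=\langle\theta,U_r\rangle$. Suppose that, almost surely:
\begin{enumerate}
\item $\E[Y_r\mid\F_{r-1},U_r]=\tanh a_r$ for all $r\ge1$.
\item The matrices $H_r=\E[\sech^2(a_r)U_rU_r^T\mid\F_{r-1}]$ satisfy $v^TH_rv\ge q(v)$ for all $v\in\R^n$ and $r\ge2$.
\end{enumerate}
Let $\eta>0$ and $M\ge2$. With probability at least $1-4n^2e^{-M\eta^2/8}$, for every $m\ge M$ and every minimizer $\widehat\theta$ of $\mathcal L_m$ over $\mathcal C$, the error $v=\widehat\theta-\theta$ satisfies
\[
q(v)\le2\eta\|v\|_1(1+3\|v\|_1).
\]
\end{thm}
\begin{proof}
Define
\[
\xi=\frac1m\sum_{r\le m}(Y_r-\tanh a_r)U_r,\qquad
\widehat H=\frac1m\sum_{r\le m}\sech^2(a_r)U_rU_r^T,\qquad
\overline H=\frac1m\sum_{r\le m}H_r.
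\]
The summands of $\xi$ have conditional mean zero by the first hypothesis. Apply Fact \ref{fact:azuma} to the $n+n^2\le2n^2$ entries of $\xi$ and $\widehat H$. With the stated probability, $\|\xi\|_\infty\le\eta$ and $\|\widehat H-\overline H\|_\infty\le\eta$ for all $m\ge M$. The rest of the proof is deterministic.

Put $u_r=\langle v,U_r\rangle$. Since $\mathcal C$ is convex and contains $\theta$, optimality gives $\langle\nabla\mathcal L_m(\widehat\theta),v\rangle\le0$. This rearranges to
\[
\frac1m\sum_{r\le m}\big(\tanh(a_r+u_r)-\tanh a_r\big)u_r\le\langle\xi,v\rangle\le\eta\|v\|_1.
\]
As $|u_r|\le\|v\|_1$, Fact \ref{fact:tanh} yields $v^T\widehat Hv\le\eta\|v\|_1(1+2\|v\|_1)$. Finally, $H_1$ is positive semidefinite and $m\ge2$, so the second hypothesis gives
\[
\tfrac12q(v)\le v^T\overline Hv\le v^T\widehat Hv+\eta\|v\|_1^2\le\eta\|v\|_1(1+3\|v\|_1).\qedhere
\]
\end{proof}

\section{Learning from Sequential Block Dynamics}
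\label{sec:dynamics}

We now state the main theorem with explicit constants, which we have not optimized.

\begin{thm}
\label{thm:main}
Let $\lambda,\varepsilon,p,C>0$ and $\delta\in(0,1)$. Let $\mu_{A,\bm h}$ have width at most $\lambda$, and run a sequential block dynamics with a $(p,C)$-balanced schedule from any initial configuration. Set
\[
M=\frac{128\,\lambda^2(1+6\lambda)^2e^{(4C+8)\lambda}}{p^2\varepsilon^4}\log\frac{4n^3}{\delta}.
\]
With probability at least $1-\delta$, at every time $T$ by which each site has been updated at least $M$ times, node-wise logistic regression over $\mathcal C=\{w:\|w\|_1\le\lambda\}$ satisfies $\|\widehat A-A\|_\infty\le\varepsilon$.

In particular, $2^{11}\lambda^2e^{36\lambda}\varepsilon^{-4}\log(4n^3/\delta)$ updates per site suffice for every symmetric block dynamics and for round-robin dynamics.
\end{thm}

\subsection{Decoupling a Site}

The following lemma, about a fixed list of blocks, will supply the second hypothesis of Theorem \ref{thm:regression}.

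\begin{lem}
\label{lem:decouple}
Let $\mu$ have width at most $\lambda$. Let $B_1,\ldots,B_L$ be blocks with load $W_j$ on site $j$, at least one of which contains $j$. Let $X$ be obtained from any configuration by resampling these blocks in order. Then for all $i\ne j$ and $v\in\R^n$,
\[
\E\big[\langle v,X^{(i)}\rangle^2\big]\ge e^{-2\lambda-2W_j}\,v_j^2.
\]
\end{lem}
\begin{proof}
The starting configuration is arbitrary, and discarding blocks cannot increase $W_j$. So we may start just before the last block containing $j$, and assume that $j$ lies in $B_1$ and in no other block.

Let $\mu'$ be the Ising model obtained by setting $h_j$ and the $j$th row and column of $A$ to zero, and let $P'_S$ be its transition matrices. Then $\mu\propto e^g\mu'$ with $g(x)=x_j\phi_j(x)$, so
\[
P_S(x,y)=\frac{P'_S(x,y)}{\sum_zP'_S(x,z)\,e^{g(z)-g(y)}}.
\]
Only $y$ and $z$ that agree with $x$ outside $S$ matter here. For these, $g(z)-g(y)$ is at most $2\lambda$, and it is at most $2\sum_{k\in S}|A_{jk}|$ if $j\notin S$. Using the first bound for $B_1$ and the second for the other blocks gives
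\begin{equation}
\label{eq:dominate}
P_{B_1}\cdots P_{B_L}\ \ge\ e^{-2\lambda-2W_j}\,P'_{B_1}\cdots P'_{B_L}\qquad\text{entrywise.}
\end{equation}
In the primed chain, the first step makes spin $j$ a fair sign independent of the other spins, and later steps neither change it nor depend on it. At the end of that chain, $\langle v,X^{(i)}\rangle$ is therefore $v_jX_j$ plus a term independent of the fair sign $X_j$, and its second moment is at least $v_j^2$. Applying both sides of \eqref{eq:dominate} to the nonnegative function $x\mapsto\langle v,x^{(i)}\rangle^2$ proves the lemma.
\end{proof}

\subsection{Balanced Schedules and Parameter Recovery}

We next check that the standard schedules are balanced, along the lines of \cite[Proposition 5.8]{GM24}. Full symmetry is not needed.

\begin{lem}
\label{lem:balanced}
Round-robin schedules are $(1,1)$-balanced. A schedule of i.i.d.\ blocks that contain each site with the same probability $\rho>0$ is $(1/4,4)$-balanced. This includes every symmetric block dynamics.
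\end{lem}
\begin{proof}
In a round-robin schedule, every round after the first updates each site exactly once.

In the i.i.d.\ case, the blocks after time $\tau_{r-1}$ are i.i.d.\ and independent of $\F_{r-1}$. The first of them to meet $\{i,j\}$ belongs to round $r$, and it contains $j$ with probability $\rho/\Pr(S_1\cap\{i,j\}\ne\emptyset)\ge1/2$. The expected number of blocks in the round that contain a given site is $\sum_{t\ge1}(1-\rho)^{t-1}\rho=1$. Hence $\E W_j\le\lambda$, and $\Pr(W_j>4\lambda)\le1/4$ by Markov's inequality. Both requirements thus hold with probability at least $1/2-1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We always have $\|\widehat\theta_i-\theta_i\|_1\le2\lambda$. So we may assume $\varepsilon<2\lambda$, and then $M\ge2$.

Fix a site $i$. The first hypothesis of Theorem \ref{thm:regression} is \eqref{eq:label}. For the second, let $j\ne i$ and $r\ge2$. Given $\F_{r-1}$ and the blocks of round $r$, the configuration $X_{\tau_r}$ is obtained from $X_{\tau_{r-1}}$ by resampling those blocks in order. Given $\F_{r-1}$, with probability at least $p$ they update $j$ and have load at most $C\lambda$. Since $\sech^2(a_r)\ge e^{-2\lambda}$, Lemma \ref{lem:decouple} gives
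\[
v^TH_rv\ge\kappa v_j^2\quad\text{for all }v\in\R^n,\qquad\text{where }\kappa=pe^{-(2C+4)\lambda}.
\]
Apply Theorem \ref{thm:regression} with $q(v)=\kappa\max_{j\ne i}v_j^2$ and $\eta=\kappa\varepsilon^2/(4\lambda(1+6\lambda))$, noting that $M=8\eta^{-2}\log(4n^3/\delta)$. With probability at least $1-\delta/n$, for every number $m\ge M$ of samples,
\[
\max_{j\ne i}\,(\widehat\theta_{i,j}-A_{ij})^2\le\frac{4\eta\lambda(1+6\lambda)}{\kappa}=\varepsilon^2.
\]
A union bound over $i$ proves the first claim, because averaging $\widehat\theta_{i,j}$ and $\widehat\theta_{j,i}$ preserves the error bound. The second claim follows from Lemma \ref{lem:balanced} and $1+6\lambda\le e^{6\lambda}$.
\end{proof}

\section{Extension: The Sherrington--Kirkpatrick Model}
\label{sec:sk}

Theorem \ref{thm:regression} makes no assumption on the width, so it also applies to spin glasses. In the Sherrington--Kirkpatrick model, the parameters $A_{jk}\sim\mathcal N(0,\beta^2/n)$ for $j<k$ and $h_j\sim\mathcal N(b,\sigma^2)$ are independent. Zero external field is the case $b=\sigma=0$. We now decouple two sites and, following \cite{CK25}, use the independence of the decoupled measure from the deleted parameters.

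\begin{thm}
\label{thm:sk}
For all $\beta,\sigma\ge0$ and $b\in\R$, there is a constant $K$ such that the following holds with probability at least $1-1/n$ over $(A,\bm h)$. Let $\alpha,\delta\in(0,1)$, and let $\mathcal C$ be any compact convex set containing $\theta_1,\ldots,\theta_n$. Given at least
\[
e^{K\sqrt{\log n}}\,n^6\alpha^{-2}\log(n/\delta)
\]
independent samples from $\mu_{A,\bm h}$, node-wise logistic regression over $\mathcal C$ satisfies $\mathsf d_{TV}(\mu_{\widehat A,\widehat{\bm h}},\mu_{A,\bm h})\le\alpha$ with probability at least $1-\delta$.
\end{thm}

As in \cite{GM24}, one may take $\mathcal C$ to be an $\ell_1$ ball of radius $O(\sqrt n)$, which contains all the $\theta_i$ with probability $1-o(1)$.

\begin{proof}
For site $i$, the quadratic form in Theorem \ref{thm:regression} is $Q_i(v)=\E_\mu[\sech^2(\phi_i(X))\langle v,X^{(i)}\rangle^2]$. Fix $j\ne i$, and obtain $\mu'$ by setting to zero all parameters involving $i$ or $j$. Put
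\[
\psi_l(x)=h_l+\sum_{k\ne i,j}A_{lk}x_k\quad(l\in\{i,j\}),\qquad G=|\psi_i|+|\psi_j|+|A_{ij}|,\qquad D_{ij}=\E_{\mu'}e^G.
\]
Then $\mu\propto e^g\mu'$ with $g=x_i\psi_i+x_j\psi_j+A_{ij}x_ix_j$, and both $|g|$ and $|\phi_i|$ are at most $G$. The function $G$ does not involve $x_j$, which is an independent fair sign under $\mu'$. Therefore
\[
Q_i(v)\ge\frac{\E_{\mu'}[e^{-3G}\langle v,X^{(i)}\rangle^2]}{D_{ij}}\ge\frac{\E_{\mu'}[e^{-3G}]}{D_{ij}}\,v_j^2\ge D_{ij}^{-4}v_j^2,
\]
where the last step is Jensen's inequality.

For fixed $x$, the variables $\psi_i(x),\psi_j(x),A_{ij}$ are Gaussian and are independent of each other and of $\mu'$. Their means are at most $|b|$ in absolute value, and their variances are at most $\beta^2+\sigma^2$. Hence, for $t\ge1$,
\[
\E D_{ij}^t\le\E\,\E_{\mu'}e^{tG}\le\big(2e^{t|b|+t^2(\beta^2+\sigma^2)/2}\big)^3\le e^{K_0t^2},
\]
where $K_0$ depends only on $\beta,b,\sigma$. Take $t=\sqrt{3\log n}$. By Markov's inequality, $\Pr(D_{ij}>e^{(K_0+1)t})\le n^{-3}$. So with probability at least $1-1/n$, we have $Q_i(v)\ge\kappa v_j^2$ for all $i\ne j$ and all $v$, where $\kappa=e^{-4(K_0+1)t}$. Fix such a pair $(A,\bm h)$.

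We also need to control the field coordinate $v_i$. Taking $v$ to be the $j$th basis vector shows that $\E_\mu\sech^2\phi_i\ge\kappa$. Since $|\langle v,x^{(i)}\rangle|\ge|v_i|-\sum_{j\ne i}|v_j|$, this difference is at most $\sqrt{Q_i(v)/\kappa}$. So is each $|v_j|$ with $j\neq i$. It follows that $\|v\|_1\le2n\sqrt{Q_i(v)/\kappa}$.

Apply Theorem \ref{thm:regression} at every site with $q(v)=c\|v\|_1^2$, where $c=\kappa/(4n^2)$, and with $\eta=c\alpha/(8n)$ and
\[
M=8\eta^{-2}\log(4n^3/\delta)=2^{13}\kappa^{-2}n^6\alpha^{-2}\log(4n^3/\delta).
\]
This is at most the stated sample size for suitable $K$. With probability at least $1-\delta$, every error $v=\widehat\theta_i-\theta_i$ satisfies $c\|v\|_1\le2\eta(1+3\|v\|_1)$. As $6\eta\le c/2$, this gives $\|v\|_1\le4\eta/c=\alpha/(2n)$. Summing over $i$, the exponents defining the two Ising measures differ by at most $\alpha/2$ at every configuration. Thus $\mu_{\widehat A,\widehat{\bm h}}\ge e^{-\alpha}\mu_{A,\bm h}$ pointwise, and the total variation distance is at most $1-e^{-\alpha}\le\alpha$.
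\end{proof}

\section{Conclusions and Open Questions}

Learning a bounded-width Ising model from block dynamics follows from scalar martingale concentration and the matrix inequality \eqref{eq:dominate}. The number of updates needed per site has the same form as the bound of \cite{WSD19} for independent samples. The proof leaves two questions unanswered.

\begin{question}
Under a width bound alone, can the factor $\varepsilon^{-4}$ in Theorem \ref{thm:main} be improved while keeping the dependence on $n$ logarithmic?
\end{question}

The exponent comes from bounding the $\ell_1$ error by $2\lambda$. Section \ref{sec:sk} avoids that step, but pays a polynomial factor in $n$.

\begin{question}
For which schedules with large load does logistic regression still succeed after $O(\log n)$ updates of the least frequently updated site?
\end{question}

When the neighbors of a site are updated far more often than the site itself, \eqref{eq:dominate} becomes weak, and a different comparison would be needed.

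\end{document}
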